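# How Many Independence Tests Do Interventions Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions are usually valued for the arrows they orient, but they also make causal graphs cheaper to learn. We determine by how much. For every family of hard interventions on $p$ variables, we find the worst-case number of conditional independence tests needed to learn the interventional Markov equivalence class of a DAG, up to an additive error of $p^2$. It is attained by a nonparametric algorithm with two rounds of tests. For the best fixed design with $K$ experiments, the number is $2^{p/2^K+O(\log p)}$, so each experiment halves the exponent. With latent confounders the law is different: learning the partial ancestral graph takes $2^{\max(p-w_K,0)+O(\log p)}$ tests, where $w_K=\binom{K}{\lfloor K/2\rfloor}$. Quadratically many tests suffice as soon as $w_K\ge p$, whereas with two experiments fewer, every design needs $2^{\Omega(p)}$ tests.

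## 1 Introduction

Many methods for learning a causal graph work by testing conditional independence (CI) relations. With observational data alone they meet two obstacles. The graph is identifiable only up to Markov equivalence, and finding even the equivalence class can take exponentially many tests. The effect of experiments on the first obstacle is well understood. This paper concerns their effect on the second.

Our starting point is the Interventional Greedy SP algorithm (IGSP) of Wang, Solus, Yang and Uhler [1], which uses CI tests inside each experiment to prune its search. Its authors observe that interventional data therefore helps with computation as well as with identification. In closing, they note that intervening on one of two variables identifies their relation without latent confounders, but not with them. These remarks suggest a question. *Given a list of experiments, how many CI tests are still needed, and how does the answer change under confounding?*

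We show that without confounders the cost is governed by the groups of variables that are always perturbed together. With confounders it is governed by the variables that are never perturbed without some other fixed variable. As a result, experiments divide the exponent in the first case and only subtract from it in the second.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 presents two algorithms and the corresponding lower bounds. Section 5 evaluates the bounds on concrete designs, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Related Work

For observational data, the PC algorithm [2] and FCI+ [3] use polynomially many tests on graphs of bounded degree. Zhang, Shiragur and Uhler [4] proved a lower bound exponential in the size $s$ of the largest undirected clique of the essential graph. Franquesa Monés, Zhang and Uhler [5] gave an algorithm with $p^{O(s)}$ tests. Our lower bound for DAGs adapts the device of [4], which hides one missing edge in a clique.

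A second line of work counts experiments and treats tests as free. About $\log_2p$ experiments identify a DAG [6], and randomization lowers this number [7]. Hyttinen, Eberhardt and Hoyer [8] connected identifiability without and with confounders to separating and completely separating systems, which is where the Sperner number $w_K$ enters this subject. Kocaoglu, Shanmugam and Bareinboim [9] recover all ancestral relations by marginal tests when the design is completely separating. We use their test, but on arbitrary designs, where it reveals only some of these relations.

The closest results count tests when the experiments suffice for identification. Shiragur, Zhang and Uhler [10] learn a DAG with $O(p^5+Kp^3)$ tests whenever the design identifies it, and return a coarser graph otherwise. Hou, Park and Li [11] allow latent variables, selection and soft interventions. With one experiment per variable, they use at most $\frac52p^2$ tests in two stages, which is optimal up to a constant. They also note that the optimal complexity of learning interventional equivalence classes was unknown.

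Our purpose is to determine the cost for all designs, including those too small to identify the graph. For DAGs and separating designs, our bound is $\frac32p(p-1)$, compared with $O(p^5)$ in [10]. We know of no earlier tight trade-off between experiments and tests, with or without confounders.

## 3 Preliminaries

**Graphs and interventions.** Let $V=[p]$ with $p\ge2$. A *design with $K$ experiments* is a list $\mathcal I=(I_0,I_1,\dots,I_K)$ of subsets of $V$, called targets, with $I_0=\emptyset$. The causal graph $\mathcal G$ is a DAG or, if latent confounders are allowed, an acyclic directed mixed graph (ADMG). In an ADMG, $u\leftrightarrow v$ denotes a latent common cause and may coexist with $u\to v$. The graph $\mathcal G^k$ is obtained by deleting every edge with an arrowhead in $I_k$. The ancestor set $\mathrm{An}(W)$ includes $W$.

A path is *open* given $S$ if all its colliders lie in $\mathrm{An}(S)$ and none of its other interior nodes lies in $S$. Two nodes are *separated* by $S$ if no path between them is open. As in [1], we assume that the distribution $\mathbb P^k$ of experiment $k$ is Markov and faithful to $\mathcal G^k$. We use four standard facts.

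- **(F1)** Two DAGs are *$\mathcal I$-Markov equivalent*, meaning that their $k$th intervention graphs have the same separations for every $k$, if and only if they have the same skeleton and immoralities and their $k$th intervention graphs have the same skeleton for every $k$ [12, Theorem 10].
- **(F2)** In a DAG, $S$ separates $u$ and $v$ if and only if it separates them in the moral graph of the subgraph induced on $\mathrm{An}(S\cup\{u,v\})$ [13].
- **(F3)** In an ADMG, if some set separates $u$ and $v$, then $\mathrm{An}(\{u,v\})\setminus\{u,v\}$ does [14, Theorem 4.2].
- **(F4)** Given one separating set for each separable pair, the FCI orientation rules compute the partial ancestral graph (PAG) without further tests. Two ADMGs have the same PAG if and only if they have the same separations [15].

**Tests and their number.** A *test* $(k,y,z,S)$ asks whether $y$ and $z$ are independent given $S\subseteq V\setminus\{y,z\}$ in $\mathbb P^k$, and it is answered correctly. These are the tests available to IGSP. Let $Q(\mathcal I)$ be the least worst-case number of adaptively chosen tests with which a deterministic algorithm finds the $\mathcal I$-Markov equivalence class of every DAG. Let $Q^{\mathrm{lat}}(\mathcal I)$ be the corresponding number for finding the PAG of every ADMG. The PAG is determined by $\mathbb P^0$, so in this second problem experiments can only save computation.

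**Signatures.** The *signature* of a node $v$ is $\sigma(v)=\{k:v\in I_k\}$. Nodes with equal signatures form a *block*, and $B(v)$ denotes the block of $v$. A node $v$ *dominates* another node $u$ if $\sigma(u)\subseteq\sigma(v)$. In the notation of [1], this says $\mathcal I_{u\setminus v}=\emptyset$. A block is *maximal* if its signature is inclusion-maximal among those that occur.

Put $w_K=\binom K{\lfloor K/2\rfloor}$. The subsets of $[K]$ can be partitioned into $w_K$ chains, so an antichain has at most $w_K$ members [16].

**The search of IGSP.** The pruning in IGSP does not by itself give a polynomial bound for any design. Let $\mathcal G$ consist of $\lfloor p/2\rfloor$ disjoint arrows, and start with all of them reversed. Each reversed arrow $i\to j$ is $\mathcal I$-covered in the sense of [1], since intervening on $i$ isolates it. No sparser minimal I-MAP exists, so the unbounded depth-first search visits all $2^{\lfloor p/2\rfloor}$ orientations.

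## 4 Two Algorithms and Matching Lower Bounds

Both algorithms begin with marginal tests of the kind that define $\mathcal I$-contradicting arrows in [1].

**Definition 4.1 (first round).** For each ordered pair $(u,v)$ with $\sigma(u)\not\subseteq\sigma(v)$, choose one $k\in\sigma(u)\setminus\sigma(v)$ and make the test $(k,u,v,\emptyset)$. Let $\prec$ be the transitive closure of the set of pairs found dependent.

This takes at most $p(p-1)$ tests. If $u\prec v$, then $u$ is an ancestor of $v$, but the converse can fail.

**Without confounders.** The main step is to show that, once $\prec$ is known, only the part of a separating set inside a single block has to be guessed. The rest can be computed from that part.

**Definition 4.2.** Fix a block $B$. Let $D$ be the set of nodes whose signature is contained in that of $B$. For $y\in D$ put $F(y)=\{v\notin D:v\prec y\}$. A *cell* $C$ is a class of nodes of $B$ with the same value $F_C$ of $F$. Put
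$$U_C=F_C\cup\{y\in D:F(y)\subseteq F_C\},$$
and for $y\in U_C$ put
$$\alpha(y)=\begin{cases}\{y\}&\text{if }y\in C,\\ \{x\in C:x\prec y\}&\text{otherwise.}\end{cases}$$
A pair $\{u,x\}$ *belongs to* $C$ if $x\in C$, $u\in U_C$ and $x\notin\alpha(u)$. For such a pair let $J=\{u,x\}\cap C$, and for $T\subseteq C\setminus J$ let
$$S_T=\{y\in U_C\setminus\{u,x\}:\ \alpha(y)\subseteq T\cup J\ \text{ and }\ J\not\subseteq\alpha(y)\}.$$

> **Algorithm 1.**
> 1. Compute $\prec$ and the cells.
> 2. For each cell $C$, choose $k$ with $C\cap I_k=\emptyset$. For each pair $\{u,x\}$ belonging to $C$, make all the tests $(k,u,x,S_T)$.
> 3. Join such a pair if all its tests report dependence, and orient the edge as $u\to x$ if $u\notin C$. Otherwise record one separating set for the pair.
> 4. Consider each path $u,z,v$ with $u,v$ nonadjacent, with $z,v$ in one cell $C$, and with $u\in C$ or $u\to z$. Orient it as $u\to z\leftarrow v$ if $v\in\alpha(u)$, or if the set recorded for $\{u,v\}$ omits $z$.
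> 5. Orient the remaining edges without creating cycles or new immoralities, using [17].

All tests in Step 2 can be made in parallel. Their number is controlled by
$$L(\mathcal I)=\sum_{\{u,v\}\subseteq V}2^{\max\left(|B(u)\setminus\{u,v\}|,\ |B(v)\setminus\{u,v\}|\right)},$$
where the sum is over unordered pairs of distinct nodes.

**Theorem 4.3.** *For every design, Algorithm 1 returns a DAG that is $\mathcal I$-Markov equivalent to $\mathcal G$, using at most $L(\mathcal I)+p(p-1)$ tests and $L(\mathcal I)\,\mathrm{poly}(p,K)$ time. Moreover,*
$$L(\mathcal I)-\tfrac14p(p-1)\ \le\ Q(\mathcal I)\ \le\ L(\mathcal I)+p(p-1).$$
*The lower bound holds even for deciding whether the skeleton of $\mathcal G$ is complete.*

Since $L\ge\binom p2$, we always have $L/2\le Q\le3L$. If all blocks have size $b$, then $L=p(2p-b-1)2^{b-3}$. The proof does not need observational data: it suffices that each node is left unperturbed in some experiment.

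**With confounders.** When $v$ dominates $u$, the edges $u\to v$ and $u\leftrightarrow v$ are removed by exactly the same experiments. This is the two-variable ambiguity noted in [1]. It turns out that such ambiguities can be combined across the whole graph, so that they must all be resolved at once. To count them, define for $W\subseteq V$
$$d(W)=|W|-\#\{\text{inclusion-maximal signatures among the nodes of }W\}.$$

> **Algorithm 2.**
> 1. Compute $\prec$.
> 2. For each pair $\{u,v\}$, list all possible outcomes $W$ of the following process. Start with $\{u,v\}$ and any set of nodes from non-maximal blocks. Close $W$ under $\prec$-predecessors. While $W$ meets an unprocessed maximal block, take the least node of $W$ in such a block, *process* that block by adding any subset of its other nodes, and close $W$ again.
> 3. Make all the tests $(0,u,v,W\setminus\{u,v\})$ and apply the FCI orientation rules.

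**Theorem 4.4.** *For every design, Algorithm 2 returns the PAG of $\mathcal G$. If $X\subseteq V$ has at least two nodes and meets every nonempty target, then*
$$2^{d(V\setminus X)}\ \le\ Q^{\mathrm{lat}}(\mathcal I)\ \le\ p(p-1)+\binom p2\,2^{d(V)}.$$
*If every nonempty target contains a dominated node, then $Q^{\mathrm{lat}}(\mathcal I)\ge2^{d(V)-\max(K,2)}$.*

Optimizing over designs gives the two trade-offs. Let $Q_K$ and $Q^{\mathrm{lat}}_K$ denote the minima over all designs with $K$ experiments.

**Corollary 4.5.** *Uniformly in $K$,*
$$\log_2Q_K=\frac p{2^K}+O(\log p),\qquad \log_2Q_K^{\mathrm{lat}}=\max(p-w_K,0)+O(\log p).$$
*If $p\ge3$ and $K^*$ is the least $K$ with $w_K\ge p$, then*
$$Q^{\mathrm{lat}}_{K^*}\le\tfrac32p(p-1)\qquad\text{and}\qquad Q^{\mathrm{lat}}_{K^*-2}\ge2^{p/3}/p^2.$$

Without confounders, the cost thus becomes polynomial at $\log_2p-\log_2\log_2p-O(1)$ experiments, before the DAG becomes identifiable in general. With confounders, it stays $2^{\Omega(p)}$ until just before $K^*=\log_2p+\frac12\log_2\log_2p+O(1)$.

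**Two extensions.** Later versions of IGSP also test whether a conditional distribution is the same in two experiments [18]. For hard interventions, the graphical criterion for such an invariance in [19] is a conjunction of statements of the following kind. An *augmented test* $(k,l,y,S)$ adds to $\mathcal G^k$ a source $f$ with arrows into $I_k\triangle I_l$, and asks whether $S$ separates $f$ from $y$. These tests change the exponents in Corollary 4.5 by at most $O(\log^2p)$.

**Proposition 4.6.** *If augmented tests are also allowed, every design with $K$ experiments still requires $2^{p/2^K-2}$ tests for DAGs and $2^{p-w_K-K^2-K-2}$ tests for ADMGs.*

So far the worst graph may depend on the design. Drawing the design at random helps under confounding, but $(1-o(1))\log_2p$ experiments remain necessary for a polynomial cost.

**Proposition 4.7.** *Suppose that $K\ge1$ targets may be drawn at random before any test is made. The least number $q$ of tests that suffices to find the PAG of each ADMG with probability at least $2/3$ satisfies*
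$$\frac p{2w_K}-O(1)\ \le\ \log_2q\ \le\ O\!\left(\frac{Kp}{w_K}+K\log p\right).$$

## 5 Evaluation

The perturb-seq study in [1] has $p=24$ genes and eight single-gene interventions. The table compares this design with four others. Its entries are worst-case counts computed from the theorems. In each row, $Q(\mathcal I)$ lies between $L-138$ and $L+552$.

| Design | $K$ | $L(\mathcal I)$ | $Q^{\mathrm{lat}}(\mathcal I)$ |
|---|---|---|---|
| Observational data only | 0 | 1,157,627,904 | $\ge1.1\times10^9$ |
| Eight single-gene targets | 8 | 6,160,412 | between $6.1\times10^6$ and $1.9\times10^7$ |
| Eight blocks of three genes | 3 | 1,056 | $\ge2^{21}$ |
| Distinct signatures, one equal to $[5]$ | 5 | 276 | $\ge2^{21}$ |
| Distinct signatures of size three | 7 | 276 | $\le828$ |

The first two lower bounds in the last column come from Theorem 4.3, since DAGs are ADMGs. In the third row, take for $X$ two nodes of signature $[3]$. In the fourth, take two nodes with complementary nonempty signatures, which exist by the pigeonhole principle.

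The last two designs both identify every DAG with quadratically many tests. Only the last keeps this cost under confounding.

## 6 Discussion

We have determined the number of CI tests needed to learn a DAG under every design, and the optimal trade-off between experiments and tests with and without confounders. For design, the results recommend small blocks when confounders are absent, and pairwise incomparable signatures when they may be present.

The bounds concern exact tests and worst-case graphs. Any consistent CI test makes both algorithms consistent, but their conditioning sets can be large, and we make no claim about finite-sample accuracy. Three questions remain under confounding. Theorem 4.4 leaves a gap for some individual designs, the exponents in Proposition 4.7 differ by a factor of order $K$, and we have not treated experiments chosen in response to earlier tests.

# Appendix

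## A Properties of the First Round

This section applies to all ADMGs. Call a directed path $v_0\to\dots\to v_m$ with $m\ge1$ *exposed* if $\sigma(v_0)\not\subseteq\sigma(v_i)$ for all $i\ge1$.

**Lemma A.1.** *We have $u\prec v$ if and only if some directed path from $u$ to $v$ is a concatenation of exposed paths.*

*Proof.* If $u\in I_k$, no edge of $\mathcal G^k$ has an arrowhead at $u$. Hence the test $(k,u,v,\emptyset)$ reports dependence exactly when some directed path from $u$ to $v$ avoids $I_k$ after its first node. Such a path is exposed, which proves one direction.

For the other, we show by induction on $m$ that an exposed path gives $v_0\prec v_m$. Let $j<m$ be the largest index with $\sigma(v_j)\not\subseteq\sigma(v_m)$. It exists because $j=0$ qualifies. The experiment $k$ chosen for $(v_j,v_m)$ lies outside $\sigma(v_m)$, and hence outside $\sigma(v_i)$ for all $i>j$. That test therefore reports dependence, so $v_j\prec v_m$. If $j>0$, induction gives $v_0\prec v_j$. ∎

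Call $E\subseteq V$ *closed* if it contains every node dominated by one of its nodes. For $y\in E$ put $F_E(y)=\{v\notin E:v\prec y\}$.

**Lemma A.2.** *Let $E$ be closed, and let $y'\to y$ with $y\in E$. If $y'\notin E$, then $y'\in F_E(y)$. If $y'\in E$, then $F_E(y')\subseteq F_E(y)$.*

*Proof.* A directed path that starts outside $E$ and then stays in $E$ is exposed. This gives the first claim.

For the second, let $v\in F_E(y')$, and take a concatenation of exposed paths from $v$ to $y'$. Let $v'$ be its last node outside $E$. Initial segments of exposed paths are exposed, so $v=v'$ or $v\prec v'$. The path from $v'$ through $y'$ to $y$ is exposed, so $v'\prec y$. ∎

## B Proof of Theorem 4.3

Fix a cell $C$ in a block $B$. Write $U=U_C$ and
$$Z=\{y\in U\setminus C:\alpha(y)\ne\emptyset\}.$$
Both $D$ and $D^\circ=D\setminus B$ are closed, and $F=F_D$. Note that $\alpha(y)\subseteq\mathrm{An}(y)$ for all $y\in U$.

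**Lemma B.1.**

*(a) Every directed path from $C$ to a node $y\in U$ lies in $C\cup Z$, and its last node in $C$ belongs to $\alpha(y)$.*

*(b) Every parent $y'$ of a node $y\in C\cup Z$ lies in $U$. If $y\in Z$, then $\alpha(y')\subseteq\alpha(y)$.*

*Proof.* By Lemma A.2 for $D$, the parents of a node of $U\cap D$ lie in $U$.

A path as in (a) avoids $F_C$, whose nodes are proper ancestors of every node of $C$. Following the path backwards from $y$, we see that it lies in $U\cap D$. Along the path, $F$ starts at $F_C$, never decreases, and stays inside $F_C$. So $F$ is constant on it, and every node of the path lies in $C$ or in $D^\circ$.

If $y'\in D^\circ$ is on the path and $x'$ is the last node of $C$ before it, repeated use of Lemma A.2 for $D^\circ$ gives $x'\prec y'$. This proves (a). It also shows $Z\subseteq D^\circ$, since every node of $Z$ ends such a path.

The first claim of (b) now follows from $C\cup Z\subseteq U\cap D$. For $y\in Z$ we have $\alpha(y)=F_{D^\circ}(y)\cap C$. Lemma A.2 gives $\alpha(y')\subseteq\alpha(y)$ when $y'\in C\cup Z$, and otherwise $\alpha(y')$ is empty. ∎

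**Lemma B.2.** *If $\{u,x\}$ belongs to $C$ and $u,x$ are nonadjacent in $\mathcal G$, then some $S_T$ separates them in $\mathcal G$, and hence in every $\mathcal G^k$.*

*Proof.* Choose $T$ so that $T\cup J=\mathrm{An}(\{u,x\})\cap C$. Put $S=S_T$ and $W=\mathrm{An}(S\cup\{u,x\})$. Every $y\in S\cup\{u,x\}$ has $\alpha(y)\subseteq\mathrm{An}(\{u,x\})$, so Lemma B.1(a) gives
$$W\cap C\subseteq\mathrm{An}(\{u,x\}).\tag{1}$$

Let $v=u$ if $x$ is an ancestor of $u$, and $v=x$ otherwise. Then $v$ is $x$ or a descendant of $x$, so $v\in C\cup Z$. No proper descendant of $v$ lies in $\mathrm{An}(\{u,x\})$. By (F2), it suffices to show that $S$ contains every neighbor of $v$ in the moral graph on $W$.

Let $y$ be a parent of $v$. Then $y\in U\setminus\{u,x\}$ and $\alpha(y)\subseteq T\cup J$. If $v\in C$, then $v\in J\setminus\alpha(y)$ by acyclicity. Otherwise $v=u\in Z$, and $\alpha(y)\subseteq\alpha(u)$ omits $x$. In both cases $y\in S$.

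Let $y\in W$ be a child of $v$. There is a directed path from $y$ to some $y^*\in S$. By Lemma B.1(a) it lies in $C\cup Z$, and by (1) it avoids $C$. By Lemma B.1(b), the node $y$ and all its parents lie in $U$ and have $\alpha$-values contained in $\alpha(y^*)$. The nodes $u$ and $x$ are not both parents of $y$, because $J\subseteq\alpha(u)\cup\alpha(x)$ while $J\not\subseteq\alpha(y^*)$. Hence $y$ and all its parents other than $v$ lie in $S$. ∎

**Correctness.** For every arrow $u\to x$ of $\mathcal G$, the pair $\{u,x\}$ belongs to the cell of $x$, by Lemma B.1(b) and acyclicity. Conversely, if an adjacent pair belongs to a cell $C$, its arrow has its head in $C$, by Lemma B.1(a). This arrow survives in the experiment used for $C$, so all its tests report dependence. Together with Lemma B.2, this shows that Step 3 finds the skeleton and correctly orients every edge between different cells.

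Consider a path $u,z,v$ as in Step 4, so that $u\in U$. If $v\in\alpha(u)$, then $v$ is an ancestor of the parent $u$ of $z$, which forces $v\to z$. Otherwise $\{u,v\}$ belongs to $C$, and a separating set was recorded in an experiment that retains both edges of the path. Then $z$ is a collider exactly when that set omits it. Every immorality not of this form consists of two edges between different cells and was found in Step 3.

Thus $\mathcal G$ is a valid extension in Step 5, and the algorithm of [17] finds some valid extension in polynomial time. It has the skeleton and immoralities of $\mathcal G$ and agrees with $\mathcal G$ on edges between blocks. Whether an experiment removes an edge inside a block does not depend on its orientation. By (F1), the output is $\mathcal I$-Markov equivalent to $\mathcal G$.

**Number of tests.** Suppose that a pair belongs to two different cells $C\ni x$ and $C'\ni u$. Then $u\not\prec x$, so $u\notin F_C$. Since $u\in U_C$, we get $\sigma(u)\subseteq\sigma(x)$ and $F(u)\subseteq F(x)$. By symmetry both inclusions are equalities, so $C=C'$, a contradiction.

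Each pair is therefore tested for at most one cell $C\ni x$, and $2^{|C\setminus J|}\le2^{|B(x)\setminus\{u,x\}|}$ times. Step 2 makes at most $L(\mathcal I)$ tests, each computable in polynomial time.

**Lower bound.** Order the blocks by nondecreasing size. By (F1), all complete DAGs that respect this order give the same answers. Call these the *base answers*.

For each unordered pair, name its nodes $u,x$ so that $B=B(x)$ is not earlier than $B(u)$. For $T\subseteq B\setminus\{u,x\}$, take a complete DAG $\mathcal G'$ that respects the order of the blocks and lists $B$ as follows: first $T$, then $u$ if $u\in B$, then $x$, then the rest. Delete $u\to x$ to obtain an *alternative* $\mathcal H$. There are $L(\mathcal I)$ triples $(u,x,T)$.

Say that a test *detects* $\mathcal H$ if its answer on $\mathcal H$ differs from the base answer. An algorithm that receives the base answers must detect every alternative, since otherwise it would give the same output on a complete and an incomplete DAG.

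Suppose that $(k,y,z,S)$ detects $\mathcal H$, with $y$ before $z$ in $\mathcal G'$. Then $x\notin I_k$, so $B\cap I_k=\emptyset$. The set $S$ separates $y$ and $z$ in $\mathcal H^k$ but not in $\mathcal G'^k$. There are two cases, and the test alone determines which applies.

*Case 1: $z\notin I_k$.* The arrow $y\to z$ must be the deleted one. Each $t\in T$ is a noncollider on the path $u,t,x$, and each node of $B$ after $x$ is a common child of $u$ and $x$. Hence $S\cap B=T$, and the test detects only one alternative.

*Case 2: $z\in I_k$.* An open path from $z$ to $y$ in $\mathcal G'^k$ leaves $z$ along an outgoing arrow and must contain a collider. So $S$ contains an unperturbed node in a block after $B(z)$. Every such node is a common child of $y$ and $z$ in $\mathcal G'^k$. Therefore $x$ is the only such node, and $u\in\{y,z\}$. In particular $u\notin B$. Also $T=\emptyset$, since $t\in T$ would give an open path $y\to t\leftarrow z$ with $t\to x\in S$. The test detects at most two alternatives, both with $u\notin B$ and $T=\emptyset$.

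Give weight $\frac12$ to the at most $\binom p2$ alternatives of this last kind, and weight $1$ to the others. Each test detects weight at most $1$, and the total weight is at least $L(\mathcal I)-\frac14p(p-1)$. ∎

## C Proofs of Theorem 4.4 and Corollary 4.5

**Upper bound.** The process in Algorithm 2 makes one binary choice for each node in a non-maximal block, and at most $|B|-1$ choices for each maximal block $B$. It therefore has at most $2^{d(V)}$ outcomes.

Consider the run in which each choice selects exactly the members of $N=\mathrm{An}(\{u,v\})$. Its outcome $W$ lies in $N$ by Lemma A.1. If $W\ne N$, there is an arrow $y\to z$ with $y\in N\setminus W$ and $z\in W$. The block of $y$ is maximal and unprocessed, so it does not contain $z$. Maximality gives $\sigma(y)\not\subseteq\sigma(z)$, so $y\prec z$. This contradicts the closure of $W$. Hence $W=N$, and correctness follows from (F3) and (F4).

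**Lower bound.** Write $X=\{x\}\cup H$, where $H=\{h_0,\dots,h_r\}$ and $r\ge0$. Let $M\subseteq V\setminus X$ contain one node for each maximal signature of $V\setminus X$, and let $A=V\setminus(X\cup M)$. Then $|A|=d(V\setminus X)$, and we may assume $A\ne\emptyset$. For each $a\in A$, choose a node $m(a)\in M$ that dominates it.

All graphs in the construction have the edges
$$h_0\leftrightarrow h_1\leftrightarrow\dots\leftrightarrow h_r,\qquad h_j\to x\ \ (j\ge1),$$
$$h_r\leftrightarrow m\ \text{ and }\ m\to x\ \ (m\in M),\qquad a\leftrightarrow x\ \ (a\in A).$$
For $\beta\subseteq A$, the graph $\mathcal G_\beta$ has in addition $a\to m(a)$ for $a\in\beta$ and $a\leftrightarrow m(a)$ for $a\notin\beta$. The graph $\mathcal G_*$ has both edges for every $a$. In each graph, deleting $x$ leaves a skeleton that is a tree. The chain $H$ resembles a discriminating path [15], and it is placed so that every nonempty target breaks the chain or isolates $x$.

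In $\mathcal G_\beta$, the set $(H\cup M\cup\beta)\setminus\{h_0\}$ separates $h_0$ from $x$. Indeed, the last interior node of any path between them is either a noncollider in this set or a childless collider in $A\setminus\beta$. In $\mathcal G_*$ this set does not separate them: for any $a\in A$, one of the two paths $h_0,\dots,h_r,m(a),a,x$ is open. So every $\mathcal G_\beta$ has a different PAG from $\mathcal G_*$.

**Lemma C.1.** *A test $(k,y,z,S)$ has the same answer on $\mathcal G_\beta$ and $\mathcal G_*$ unless $\beta=S\cap A$.*

*Proof.* Let $\beta\ne S\cap A$. Since $\mathcal G_\beta^k$ is a subgraph of $\mathcal G_*^k$, it suffices to turn a shortest open path $\pi$ between $y$ and $z$ in $\mathcal G_*^k$ into an open path in $\mathcal G_\beta^k$.

By domination, each of $a\to m(a)$ and $a\leftrightarrow m(a)$ survives experiment $k$ exactly when $m(a)\notin I_k$. Both have an arrowhead at $m(a)$. No directed edge enters $A$, so nodes outside $A$ have the same descendants in both graphs. Hence, if $\pi$ has no interior node in $A$, the same sequence of nodes forms an open path in $\mathcal G_\beta^k$.

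Otherwise, after possibly exchanging $y$ and $z$, the path reads $y,\dots,m(a),a,x,\dots,z$. Thus $x\notin I_k$. As $x$ has no children, either $z=x$ or $x$ is a collider in $S$.

Every node other than $x$ and $h_0$ is either isolated in $\mathcal G_*^k$ or has an edge into $x$, because the nodes of $A\cap I_k$ are isolated by domination. Since $\pi$ is shortest, this forces $y=h_0$, and at most one edge follows $x$. The part of $\pi$ before $x$ lies in the tree, so it uses the entire chain $H$ and the edge $h_r\leftrightarrow m(a)$. Therefore $I_k\cap X=\emptyset$, which means $I_k=\emptyset$.

If $z\in M\cup A$, then $x\in S$. The tree path from $h_0$ to $z$ is then open, since its interior nodes are colliders and parents of $x$, and it is shorter than $\pi$. So $z=x$.

The nodes $h_1,\dots,h_r$ are colliders on $\pi$, and hence ancestors of $S$. Choose $a'\in(S\cap A)\triangle\beta$ and put $m'=m(a')$. Continue the path $h_0\leftrightarrow\dots\leftrightarrow h_r\leftrightarrow m'$ by
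$$\begin{cases}m'\to x&\text{if }m'\notin S,\\ m'\leftarrow a'\leftrightarrow x&\text{if }m'\in S\text{ and }a'\in\beta\setminus S,\\ m'\leftrightarrow a'\leftrightarrow x&\text{if }m'\in S\text{ and }a'\in S\setminus\beta.\end{cases}\tag{2}$$
The result is open in $\mathcal G_\beta$. ∎

An algorithm run on $\mathcal G_*$ must distinguish it from all $2^{|A|}$ graphs $\mathcal G_\beta$, and each test excludes at most one. This proves the lower bound.

For the last claim of Theorem 4.4, we may assume $d(V)\ge2$. Let $M_0$ contain one node from each maximal block. A dominated node in $M_0$ shares its block with a node outside $M_0$, so every nonempty target contains a node outside $M_0$. We can thus choose $X\subseteq V\setminus M_0$ with $2\le|X|\le\max(K,2)$. Then $d(V\setminus X)=d(V)-|X|$. ∎

**Proof of Corollary 4.5.** If $b$ is the largest block size, then $2^{b-2}\le L\le\binom p22^{b-1}$. The least possible value of $b$ is $\lceil p/2^K\rceil$. This gives the first formula.

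Put $e=\max(p-w_K,0)$. Give every node a signature of size $\lfloor K/2\rfloor$, using $\min(p,w_K)$ different signatures. Then $d(V)=e$, so $Q^{\mathrm{lat}}_K\le\frac32p(p-1)2^e$.

Conversely, let $p>w_K$. Since $K\le w_K$, every design admits a set $X$ as in Theorem 4.4 of size $\max(K,2)$. Maximal signatures form an antichain, so $d(V\setminus X)\ge p-w_K-|X|$. From $2^K\le(K+1)w_K\le p^2$ we get $Q^{\mathrm{lat}}_K\ge2^e/p^2$.

Finally, $w_{K+1}\ge\frac32w_K$ for $K\ge1$, so $w_{K^*-2}<\frac23p$. ∎

## D Proof of Proposition 4.6

**DAGs.** Let $B$ be a largest block, of size $b\ge2$; the claim is trivial if $b=1$. Restrict to DAGs in which all nodes outside $B$ are isolated. The source $f$ is adjacent to all of $B$ or to none of it, so no augmented test depends on the DAG. By Case 1 of Appendix B, applied on $B$, at least $\binom b22^{b-2}$ ordinary tests are needed.

**ADMGs.** We may assume that the claimed exponent is positive. Choose a set $Y$ of at most $K^2$ nodes that meets every nonempty difference $I_l\setminus I_k$. Choose $X\subseteq V\setminus Y$ of size $\max(K,2)$ that meets every target not contained in $Y$. Build the graphs of Appendix C on $V\setminus Y$, and add $g\to x$ and $g\leftrightarrow x$ for each $g\in Y$. Then $|A|\ge p-w_K-K^2-K-2$. It remains to extend Lemma C.1.

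For ordinary tests, two things change. First, $I_k\cap X=\emptyset$ now gives $I_k\subseteq Y$, which still leaves all edges outside $Y$ intact. Second, $z$ may lie in $Y$, in which case we append its edge into $x$ to the path (2).

For an augmented test with $\beta\ne S\cap A$, take an open path from $f$ to $y$ in the augmented $\mathcal G_*^k$, and let $v$ be its second node. We may assume that $f$ and $y$ are not adjacent.

Suppose that the path avoids $x$. Its only possible interior node in $A$ is then $v$, followed by $m(v)$. In that case $m(v)\notin I_k$, so $v\in I_l\setminus I_k$, and hence $m(v)\in I_l\setminus I_k$. The edge $f\to m(v)$ bypasses $v$. A path without interior nodes in $A$ transfers to $\mathcal G_\beta$ as before.

Suppose that the path reaches $x$. If $v=x$, its initial part is $f\to x$. If $v\ne x$ and $v\in I_k$, it is $f\to v\to x$. Otherwise there is some $g\in Y\cap(I_l\setminus I_k)$, and we replace the initial part by $f\to g\to x$ if $g\notin S$, or by $f\to g\leftrightarrow x$ if $g\in S$.

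If $y\notin\{x,h_0\}$, replace the remainder by the edge from $y$ into $x$. An interior node in $A$ can now remain only if the remainder is $x,a,m(a),h_r,\dots,h_0$. Then $I_k\subseteq Y$, the initial part avoids $H\cup M\cup A$, and we reroute the remainder as in (2). ∎

## E Proof of Proposition 4.7

Write $w=w_K$.

**Lower bound.** Assume $p\ge3$. Choose distinct nodes $h,x,m$ uniformly at random, let $A_0$ be the set of the other nodes, and choose $\beta\subseteq A_0$ uniformly. Take the edges $h\leftrightarrow m\to x$ and $a\leftrightarrow x$ for $a\in A_0$. Add $a\to m$ for $a\in\beta$ and $a\leftrightarrow m$ otherwise. The only set separating $h$ from $x$ is $\{m\}\cup\beta$, so the PAG determines $\beta$.

Let $A\subseteq A_0$ consist of the nodes dominated by $m$. Condition on the design, the algorithm's coins, the nodes $h,x,m$, and $\beta\setminus A$. Let $\mathcal G_*$ be the graph with both edges between $a$ and $m$ for every $a\in A$.

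Consider a test $(k,y,z,S)$. If $m\in I_k$, its answer does not depend on $\beta\cap A$. Otherwise no node of $A$ is perturbed. An open path in $\mathcal G_*^k$ has at most one interior node in $A$, which lies between $m$ and $x$. As in (2), it can be replaced by any node of $A\setminus\{y,z\}$ on which $\beta$ and $S$ disagree. So the answer differs from that on $\mathcal G_*$ for at most four values of $\beta\cap A$.

For all but $4q$ values of $\beta\cap A$, the algorithm therefore runs as on $\mathcal G_*$, and its output is correct for at most one of them. The conditional success probability is at most $(4q+1)2^{-|A|}$.

Partition the signatures into $w$ chains, and list the nodes of each chain by increasing signature. Each node dominates all earlier ones in its list, so at most $tw$ nodes dominate fewer than $t$ others. For $t=\lfloor p/(2w)\rfloor$, we get $|A|\ge t-2$ with probability at least $\frac12$. Hence $\frac23\le\frac12+(4q+1)2^{2-t}$. Since $q\ge1$, the bound follows.

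**Upper bound.** Give the nodes independent uniform signatures of size $\lfloor K/2\rfloor$. Fix a pair $\{u,v\}$ and put $N=\mathrm{An}(\{u,v\})$. For each node of $N\setminus\{u,v\}$, fix one child in $N$. Let $T$ be the set of nodes that receive the same signature as their chosen child. All other chosen arrows are exposed, so $N$ is the closure of $T\cup\{u,v\}$ under $\prec$-predecessors.

The chosen arrows form a forest, so nodes enter $T$ independently with probability $1/w$. For $t=\lceil 6p/w+3\log_2p\rceil$,
$$\Pr(|T|\ge t)\le\binom pt w^{-t}\le2^{-t}\le p^{-3}.$$

Run Algorithm 2 with the lists consisting of the closures of $T'\cup\{u,v\}$ for all $|T'|\le t$. With probability at least $1-\frac1{2p}$, every list contains the required ancestor set, and the output is correct by (F3) and (F4). Each list has at most $(3p/t)^t\le2^{Kt}$ members if $t\le p$, and at most $2^p\le2^{Kt}$ otherwise. ∎
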